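# An Exact Convergence Criterion for Training GANs with a Queue of Past Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chekhov GAN trains the generator against all earlier discriminators, and provably finds a mixed equilibrium of every semi-concave game. Its implementation keeps only a queue of $K$ equally weighted discriminators, saved about $\sqrt T$ rounds apart. We ask whether convergence survives this truncation of the generator's history, and determine all weightings of the queue for which it does. A weight sequence works for every semi-concave game if and only if its convolution with some nonzero, nonnegative, nonincreasing sequence is convex. Equal weights fail for every $K\ge2$: training can enter a cycle at a constant distance from equilibrium. Linearly decaying weights succeed, and no other nonincreasing choice that succeeds puts as much weight on the past. In the interior of the set of successful weights, the dimension-free $1/\sqrt T$ rate is recovered up to a logarithm.

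## 1 Introduction

A Generative Adversarial Network (GAN) is trained by solving a zero-sum game between a generator $G_u$ and a discriminator $h_v$ (Goodfellow et al., 2014):
$$\min_u\max_v M(u,v),\qquad M(u,v)=\tfrac12\mathbb E_{x\sim p_{\rm data}}\log h_v(x)+\tfrac12\mathbb E_{z}\log\big(1-h_v(G_u(z))\big).\tag{1}$$
Grnarova et al. (2017) observed that a one-layer discriminator makes this game *semi-concave*, that is, concave in $v$ and arbitrary in $u$. In their Chekhov GAN, the discriminator runs a gradient method and the generator minimizes its total loss against all earlier discriminators. After $T$ rounds the iterates form an $O(1/\sqrt T)$-approximate mixed equilibrium.

Storing $T$ discriminators is not feasible, so their implementation uses a queue with $K$ equally weighted slots. The first slot holds the live discriminator. Every $m$ rounds this discriminator is frozen as a checkpoint, and the oldest checkpoint is dropped. The spacing $m$ is either constant or raised by a fixed amount at each checkpoint, in which case it reaches order $\sqrt T$.

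The queue comes without a guarantee, and its spacing falls where the obvious argument stops working. With step size $\eta\approx1/\sqrt T$, the checkpoints lie within $Km\eta$ of the live discriminator. They are therefore harmless when $m\ll\sqrt T$, but this says nothing when $m\approx\sqrt T$. We consider two questions: **1) Does the queue preserve convergence to equilibrium? 2) If it does not, which weightings of its slots do?**

The answer to the first question is negative for every $K\ge2$, even with exact optimization and exact gradients. We answer the second with a necessary and sufficient condition. For two slots, it says that the live discriminator needs at least $2/3$ of the total weight. For $K$ slots with nonincreasing weights, the live discriminator needs a share of at least $2/(K+1)$, and linear decay attains this bound.

The condition also governs the cost of spacing. Let $m\le\sqrt T$ and tune the step size optimally. If the condition fails, the worst-case error is $\Theta(\sqrt{m/T})$, so $m$ rounds are worth only one. If the condition holds strictly, the error is $O(\sqrt{\log(2m)/T})$.

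Section 2 reviews earlier work and fixes notation. Section 3 presents the criterion and its consequences, and Section 4 proves the main theorem.

## 2 Background & Related Work

### 2.1 GANs

**Training against past models:** Ge et al. (2018) base GAN training on fictitious play. Like Grnarova et al. (2017), they prove convergence for the complete history. Hazan et al. (2017) analyze a window of recent opponents in non-convex games, and obtain a smoothed local equilibrium. We seek global equilibria, and know of no earlier guarantee or counterexample for a fixed number of checkpoints spaced $\sqrt T$ rounds apart.

### 2.2 Online Learning

**Bounded recall:** The analysis of the complete history rests on the be-the-leader lemma of Kalai and Vempala (2005). For truncated histories, Zapechelnyuk (2008) shows that better-reply rules can have linear regret. Schneider and Vodrahalli (2024) show the same for mean-based rules and for stationary symmetric rules, and they give an asymmetric rule with low regret.

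These are the closest results in spirit, but their lower bounds use an adversary who picks the losses freely. Our opponent is a prescribed, slowly moving gradient method. Its own no-regret property is what allows some finite queues to succeed.

**Averaging in optimization:** In a bilinear game, responding to a weighted history amounts to querying a subgradient at a weighted average of iterates. Particular averages are known to work (Cutkosky, 2019; Defazio et al., 2024). Zoll and Grimmer (2026) characterize the fixed-step subgradient methods that attain the exact minimax constant for Lipschitz convex minimization. We locate the boundary between convergence and non-convergence, in games where a mixture of discriminators cannot be replaced by its mean.

**Multipliers:** Our auxiliary sequence plays the role of a Zames–Falb multiplier in control theory (Zames and Falb, 1968; Willems and Brockett, 1968). Building periodic counterexamples when no multiplier exists is also an idea from that field (Seiler and Carrasco, 2021). Su et al. (2023) describe the obstacles to proving necessity there. For the queue we prove both directions.

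### 2.3 Zero-sum Games

Call a semi-concave game *normalized* if:

- $\mathcal K_1$ is compact;
- $\mathcal K_2$ is a compact convex subset of a Euclidean unit ball and contains the origin;
- $M:\mathcal K_1\times\mathcal K_2\to[-1,1]$ is continuous, and is concave and $1$-Lipschitz in $v$.

The dimension is arbitrary. Where $M$ is not differentiable, $\nabla_vM$ denotes a supergradient of norm at most $1$. We measure mixed strategies by their duality gap,
$$\operatorname{Gap}(\mathcal D_1,\mathcal D_2)=\max_v\mathbb E_{u\sim\mathcal D_1}M(u,v)-\min_u\mathbb E_{v\sim\mathcal D_2}M(u,v).$$
A pair with gap $\varepsilon$ is an $\varepsilon$-mixed Nash equilibrium, and every such equilibrium has gap at most $2\varepsilon$.

## 3 Finding an Equilibrium with a Queue

Fix $K\ge2$ and positive weights $w_0,\dots,w_{K-1}$, scaled so that $w_0=1$. Put $w_j=0$ for $j\ge K$ and $W=\sum_jw_j$. Divide the $T=nm$ rounds into epochs $I_k=\{(k-1)m+1,\dots,km\}$. Let $\Pi$ be the projection onto $\mathcal K_2$.

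> **Algorithm 1: Chekhov GAN with a weighted queue**
>
> Set $y_1=v_0=v_1=0$ and write $f_t=M(\cdot,v_t)$. The checkpoint losses are $\phi_k=f_{km}$ for $k\ge1$, and $\phi_k=0$ for $k\le0$.
>
> For $k=1,\dots,n$, let $H_k=\sum_{j\ge1}w_j\phi_{k-j}$. For each $t\in I_k$:
>
> - **Generator:** $u_t\in\arg\min_u\{f_{t-1}(u)+H_k(u)\}$.
> - **Discriminator:** $g_t=\nabla_vM(u_t,v_t)$, $\;y_{t+1}=y_t+\eta g_t$, $\;v_{t+1}=\Pi(y_{t+1})$.
>
> **Output:** $\mathcal D_1$ uniform on $u_1,\dots,u_T$, and $\mathcal D_2$ uniform on the checkpoints $v_m,v_{2m},\dots,v_T$.

The discriminator and the exact minimization oracle are those of Theorem 1 in Grnarova et al. (2017). The generator's history is replaced by the queue of their Algorithms 2 and 3. Their implementation also queues past generators and replaces minimization by regularized gradient steps, and we do not model these further changes.

Let $\operatorname{Err}(T,m,\eta)$ be the supremum of the output gap over all normalized games and all runs of Algorithm 1.

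**Why Not Equal Weights?** An equally weighted queue cannot notice a pattern of checkpoints with period $K$, because the checkpoint that enters equals the one that leaves. This already matters in a one-dimensional GAN. Let the data be uniform on $\{\pm1\}$. Let the generator $u\in[-1,1]$ output $\pm1$ with mean $-u$. Let $h_v(x)=1/(1+e^{-\omega x})$, where $\omega=v-\frac1{10}$ and $v\in[0,\frac15]$.

**Proposition 1.** *Run Algorithm 1 on this GAN with equal weights, $m\ge20\sqrt T$ and $\eta=1/(3m)$. The gap is at least $c/K$ for an absolute constant $c>0$.*

The proof is in Appendix A.1. Unequal weights can fail too, through more complicated cycles, and we now identify all weights that do.

### 3.1 Admissible Weights

**Definition 1.** The weights $w$ are *admissible* if there is a sequence $1=a_0\ge a_1\ge\dots\ge0$ whose convolution with $w$,
$$b_j=\sum_{i=0}^jw_ia_{j-i},$$
is convex: $b_{j-1}-2b_j+b_{j+1}\ge0$ for all $j\ge1$. They are *strictly admissible* if $(w_1,\dots,w_{K-1})$ lies in the interior of the admissible set.

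**Proposition 2.**

1. *A convex sequence $(w_j)_{j\ge0}$ is admissible. It is strictly admissible if convexity is strict at $j=1,\dots,K-1$.*
2. *If $w$ is admissible and nonincreasing, then $W\le(K+1)/2$, with equality only for $w_j=1-j/K$. In particular, equal weights are never admissible.*
3. *For $K=2$, the weights are admissible if and only if $w_1\le1/2$.*

The proof is in Appendix A.2. Convexity of $w$ itself is not necessary. For example, $w=(1,\frac15,\frac15)$ is admissible with $a=(1,\frac14,0,\dots)$.

### 3.2 The Convergence Criterion

**Theorem 1.** *The following hold, with positive constants $c,C$ that depend only on $w$.*

1. *If $w$ is admissible, $\eta=\Theta(1/\sqrt T)$ and $m=O(\sqrt T)$, then $\operatorname{Err}(T,m,\eta)\to0$ as $T\to\infty$.*
2. *If $w$ is strictly admissible, then for all $T,m,\eta$,*
$$\operatorname{Err}(T,m,\eta)\le C\Big(\frac1{\eta T}+\eta\log(2m)+\frac mT\Big).$$
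3. *If $w$ is not admissible, then for all $\eta>0$ and $m\ge C$ there is a normalized game in which, for every $T\ge Cm$,*
$$\max_v\mathbb E_{u\sim\mathcal D_1}M(u,v)\ \ge\ \min_u\max_vM(u,v)+c\min\Big\{\eta m,\frac1{\eta m}\Big\}.$$
*This game has at most $C$ generator actions and dimension at most $C$. In every round the minimizer is unique and the gradient exists.*

*Consequently, for $\eta=\Theta(1/\sqrt T)$ and $m=\Theta(\sqrt T)$, the worst-case gap tends to zero if and only if $w$ is admissible.*

In part 3 the generator's mixture does worse than a single pure action. The failure therefore persists for every choice of $\mathcal D_2$, including the uniform distribution on all the $v_t$.

*Proof sketch.* Two facts constrain every run. First, the current generator cannot beat the minimum of an earlier queue objective. Second, the discriminator has small regret against each of its own checkpoints, over any stretch of time that starts at that checkpoint. Admissibility says that these inequalities can be combined so that the frozen part $H_k$ of the queue cancels. When they cannot, a separating hyperplane gives a pattern of losses consistent with both facts. We realize that pattern as a periodic orbit in a cyclic game. The full proof is in Section 4.

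Retuning the step size does not remove the cost of inadmissible weights.

**Corollary 1.** *Let $m\le\sqrt T$. Then $\inf_\eta\operatorname{Err}(T,m,\eta)$ is $O(\sqrt{\log(2m)/T})$ for strictly admissible $w$, and $\Theta(\sqrt{m/T})$ for inadmissible $w$.*

The proof is in Appendix A.3.

**Remark:** With an exact oracle, responding only to the live discriminator also gives the rate $1/\sqrt T$. The reasons for keeping a queue, such as reduced mode collapse, are empirical. Theorem 1 says which queues can be kept without losing convergence.

### 3.3 Practical Weights

Slightly discounting the linear weights gives explicit constants.

**Corollary 2.** *Let $w_j=(1-j/K)(1-1/K)^j$ for $0\le j<K$. Then the live discriminator has less than $3/K$ of the total weight, and*
$$\operatorname{Err}(T,m,\eta)\le\frac1{2\eta T}+25\,\eta\,(1+\log m)+\frac{9Km}T.$$

These weights need the same storage and computation as equal weights. The corollary is proved in Section 4.1.

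## 4 Analysis

We first restate admissibility. A bounded convex sequence is nonincreasing. Hence $p_j=a_{j-1}-a_j$ and $q_j=b_{j-1}-b_j$, for $j\ge1$, satisfy
$$p_j\ge0,\quad\sum_jp_j\le1,\qquad q_1\ge q_2\ge\dots\ge0,\quad\sum_jq_j\le1.\tag{2}$$
Writing $\hat w(z)=\sum_jw_jz^j$, and likewise $\hat p$ and $\hat q$, the relation $b=w*a$ becomes
$$\hat w(z)\big(1-\hat p(z)\big)=1-\hat q(z).\tag{3}$$
Conversely, any $p,q$ that satisfy (2) and (3) give sequences $a,b$ as in Definition 1. Their limits satisfy $b_\infty=Wa_\infty$.

### 4.1 Proof of Theorem 1, Parts 1 and 2

**Guarantees for the discriminator:** The next lemma is standard for dual averaging.

**Lemma 1.** *We have $\|v_{t+1}-v_t\|\le\eta$. For all $v\in\mathcal K_2$ and $1\le r\le s\le T$,*
$$\sum_{t=1}^T\langle g_t,v-v_t\rangle\le\frac1{2\eta}+\frac{\eta T}2,\qquad\sum_{t=r}^s\langle g_t,v_r-v_t\rangle\le\frac{\eta(s-r+1)}2-\frac{\|v_{s+1}-v_r\|^2}{2\eta}.$$

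*Proof.* The first claim holds because $\Pi$ is nonexpansive. The function $\Psi(y)=\max_{v\in\mathcal K_2}\{\langle y,v\rangle-\frac12\|v\|^2\}$ has the $1$-Lipschitz gradient $\Pi$. Thus $B_t(v)=\Psi(y_t)-\langle y_t,v\rangle+\frac12\|v\|^2$ satisfies
$$B_{t+1}(v)\le B_t(v)-\eta\langle g_t,v-v_t\rangle+\eta^2/2.$$
Also $B_1(v)\le\frac12$ and $B_t(v_t)=0$, and strong concavity gives $B_t(v)\ge\frac12\|v-v_t\|^2$. Summing over $t$ proves both inequalities. ∎

**Guarantees for the generator:** Let $F_k=\phi_k+H_k$ and $V_k=\min_uF_k(u)$. Both vanish for $k\le0$. Define
$$\ell_k=\frac1m\sum_{t\in I_k}f_t(u_t),\qquad D_k=\frac1m\sum_{t\in I_k}\|v_t-v_{km+1}\|^2,\qquad\delta=5\eta(1+\log m).$$
A bar denotes the average over $k=1,\dots,n$.

Within an epoch, the discriminator performs approximate supergradient ascent on a fixed concave function. The suffix-averaging argument of Shamir and Zhang (2013) then compares the epoch's average with its last iterate.

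**Lemma 2.** *For every epoch $k$,*
$$\frac1m\sum_{t\in I_k}(f_t+H_k)(u_t)+\frac{D_k}{2\eta m}\le V_k+\delta.$$

*Proof.* Let $\Phi(v)=\min_u\{M(u,v)+H_k(u)\}$, so that $\Phi(v_{km})=V_k$. Since $|f_t-f_{t-1}|\le\eta$, every $t\in I_k$ satisfies
$$(f_t+H_k)(u_t)\le\Phi(v_t)+2\eta.\tag{4}$$
By concavity of $M(u_t,\cdot)$, it follows that $\Phi(v)\le\Phi(v_t)+2\eta+\langle g_t,v-v_t\rangle$ for all $v$.

Let $S_i$ be the mean of $\Phi(v_t)$ over the last $i$ rounds of the epoch, and let $r=km-i+1$. For $2\le i\le m$, Lemma 1 gives
$$(i-1)(S_i-S_{i-1})=\Phi(v_r)-S_i\le\frac{5\eta}2-\frac{\|v_{km+1}-v_r\|^2}{2\eta i}.$$
Divide by $i-1$ and sum. Using $i(i-1)\le m^2$ and $\|v_{km+1}-v_{km}\|\le\eta$, we get
$$S_m-V_k\le\frac{5\eta}2(1+\log m)-\frac{mD_k-\eta^2}{2\eta m^2}.$$
Together with (4), this proves the lemma. ∎

**Combining the two:** The next lemma is where admissibility enters.

**Lemma 3.** *Suppose that (2) and (3) hold, and let $\beta_n=\sum_{j=0}^{n-1}\big[(b_j-b_\infty)+W(a_j-a_\infty)\big]$. Then*
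$$b_\infty\Big(\bar\ell-\frac{\bar V}W\Big)+\frac{\bar D}{2\eta m}\le\delta+\eta+\frac{\beta_n}n.\tag{5}$$

*Proof.* Since $F=w*\phi$, identity (3) gives
$$H_k=\sum_jp_jF_{k-j}-\sum_jq_j\phi_{k-j}\ \ge\ \sum_jp_jV_{k-j}-\sum_jq_j\phi_{k-j}.$$
Put $\ell_{k,i}=\frac1m\sum_{t\in I_k}\phi_i(u_t)$. Lemma 2 now yields
$$\ell_k-\sum_{j<k}q_j\ell_{k,k-j}+\frac{D_k}{2\eta m}\le V_k-\sum_{j<k}p_jV_{k-j}+\delta.\tag{6}$$

Fix $i\ge1$ and $1\le r\le n-i$. Concavity and Lemma 1, applied to rounds $im,\dots,(i+r)m$, give
$$\sum_{j=1}^r(\ell_{i+j,i}-\ell_{i+j})\le\frac1m\sum_{t=im}^{(i+r)m}\langle g_t,v_{im}-v_t\rangle\le\eta r.$$
Because $q$ is nonnegative and nonincreasing, summation by parts turns this into
$$\sum_{j=1}^{n-i}q_j(\ell_{i+j,i}-\ell_{i+j})\le\eta.$$
Sum (6) over $k$ and apply this bound for each $i$. We obtain
$$\sum_{k=1}^nb_{k-1}\ell_k+\frac{n\bar D}{2\eta m}\le\sum_{k=1}^na_{n-k}V_k+n(\delta+\eta).$$
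Since $|\ell_k|\le1$ and $|V_k|\le W$, replacing $a$ and $b$ by their limits costs at most $\beta_n$. ∎

We now pass to the gap, as in Freund and Schapire (1999). Lemma 1 gives $\max_v\mathbb E_{\mathcal D_1}M\le\bar\ell+\frac1{2\eta T}+\frac\eta2$. For every $u$,
$$\sum_kV_k\le\sum_kF_k(u)\le W\sum_k\phi_k(u)+WK.$$
Hence, for arbitrary weights,
$$\operatorname{Gap}\le\frac1{2\eta T}+\frac\eta2+\frac Kn+\Big(\bar\ell-\frac{\bar V}W\Big).\tag{7}$$

*Proof of part 2.* For some $\theta\in(0,1)$, the weights $w_j\theta^{-j}$ are admissible, say with sequences $p',q'$. Substituting $\theta z$ for $z$ shows that $p_j=\theta^jp'_j$ and $q_j=\theta^jq'_j$ satisfy (2) and (3) for $w$. For this choice $b_\infty\ge1-\theta$, and
$$\beta_n\le\sum_jj(q_j+Wp_j)<\infty.$$
The claim follows from (5) and (7). ∎

*Proof of Corollary 2.* Let $\theta=1-1/K$. Take $p_1=\theta$ and $q_j=\theta^j/K$ for $1\le j\le K$, with all other entries zero. Then (2) and (3) hold, $b_\infty=1-\theta(1-\theta^K)\ge\frac14$, and $\beta_n\le2K$. Inserting these into (5) and (7) gives the bound. Bernoulli's inequality gives $W\ge\sum_{j<K}(1-j/K)^2>K/3$. ∎

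*Proof of part 1.* Under the stated scaling, $n\to\infty$, $\delta\to0$, $\beta_n/n\to0$ and $\eta m=O(1)$. If $b_\infty>0$, then (5) and (7) finish the proof. If $b_\infty=0$, then (5) gives $\bar D\to0$, uniformly over games. We show that this is enough.

Let $\epsilon_k=\max_{t\in I_k}\|v_t-v_{km+1}\|$. Steps have length at most $\eta$, so
$$mD_k\ge\sum_{i\ge0}(\epsilon_k-i\eta)_+^2\ge\frac{\epsilon_k^3}{3\eta}.$$
Thus $\bar\epsilon\le(3\eta m\bar D)^{1/3}\to0$.

For $k\ge K$, the iterates of epochs $k-K+1,\dots,k$ form a set of diameter at most $d_k=2\sum_{j=0}^{K-1}\epsilon_{k-j}$. For $t\in I_k$, it follows that
$$Wf_t(u_t)\le(f_{t-1}+H_k)(u_t)+Wd_k\le V_k+d_k+Wd_k.$$
So $\ell_k-V_k/W\le2d_k$. For $k<K$ this difference is at most $2$. Therefore, for arbitrary weights,
$$\bar\ell-\bar V/W\le4K\bar\epsilon+2K/n.\tag{8}$$
Now (7) completes the proof. ∎

### 4.2 Proof of Theorem 1, Part 3

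We begin with the pattern of losses that inadmissibility provides.

**Lemma 4.** *If $w$ is not admissible, there are $\kappa>0$ and a sequence $x_0=0,x_1,x_2,\dots$, eventually equal to $-\kappa$, such that*
$$x_1+\dots+x_r<0\quad(r\ge1),\qquad L:=\sum_jw_jx_j<\sum_jw_jx_{l+j}\quad(l\ge1).\tag{9}$$

*Proof.* Let $p,q$ range over (2). The coefficient sequences of $\hat w(1-\hat p)-(1-\hat q)$ form a convex set that is compact in the product topology and misses the origin. So some finitely supported sequence $h$ has negative inner product with every member of this set. With $G_l=\sum_jw_jh_{l+j}$, this says
$$G_0-\sum_lp_lG_l+\sum_jq_jh_j-h_0<0.$$
Take $p$ to be a point mass, and take $q$ to be zero or uniform on $\{1,\dots,r\}$. Since $h$ is finitely supported, the extrema below are attained, and
$$\Big[G_0-\min_{l\ge1}G_l\Big]+\Big[\max_{r\ge1}\Big(\frac{h_1+\dots+h_r}r\Big)_+-h_0\Big]<0.$$
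As $w_0=1$, changing $h_0$ moves the two brackets by opposite amounts. Choose $h_0$ so that both are negative. Then $\kappa=h_0>0$ and $x_j=h_j-h_0$ have the required properties. ∎

One should read $x_j$ as a generator's loss against the checkpoint from $j$ epochs earlier. The first condition in (9) keeps the discriminator from returning to old checkpoints. The second makes the queue prefer this generator.

Taking $l$ large in (9) gives $L<-\kappa W$. We next make $x$ periodic. For a large integer $N>K+1$, keep $x_0,\dots,x_{N-2}$, set $x_{N-1}=-(x_1+\dots+x_{N-2})$, and read indices modulo $N$. Since $x_{N-1}\to\infty$ as $N\to\infty$, we can fix $N$ so that (9) holds for $1\le r\le N-2$ and for all $l\not\equiv0$.

Until the last step we take $\eta=1/m$. We will choose $R$ large, then $\rho$ small, then $\Lambda$ large, and finally require $m$ to be large. The choices of $R,\rho,\Lambda$ depend only on $w$.

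**Step 1: A cyclic game.** The discriminator plays in the simplex with vertices $\rho e_i$, $i\in\mathbb Z_N$. Define a second $N$-periodic sequence by
$$x'_0=w_{K-1}R+L+1,\qquad x'_j=0\ \ (0<j<K-1),\qquad x'_{K-1}=-R,\qquad x'_j=R^2\ \ (K\le j<N).$$
The generator has actions $X_k$ and $X'_k$ for $k\in\mathbb Z_N$, and a safe action $\star$:
$$M(X_k,v)=\sum_ix_{k-i}v(i),\qquad M(X'_k,v)=\sum_ix'_{k-i}v(i),\qquad M(\star,v)=-\rho\kappa.$$

Suppose that in epoch $k$ the stored checkpoints are $\rho e_{k-1},\dots,\rho e_{k-K+1}$, and the live discriminator is $\rho((1-\lambda)e_{k-1}+\lambda e_k)$. The generator's objective at $X_{k+l}$, divided by $\rho$, is
$$J_l(\lambda)=\lambda x_l+(1-\lambda)x_{l+1}+\sum_{j\ge1}w_jx_{l+j}.$$
Define $J'_l$ in the same way from $x'$. We compare the actions as follows.

- By (9), there is $\lambda_0\in(0,1)$ such that $J_0<J_l$ on $[\lambda_0,1]$ for all $l\not\equiv0$.
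- Since $x_1<0$, we have $J_0\le L<-\kappa W$ on $[0,1]$. So $\star$ is never chosen.
- For $l\not\equiv0$, the function $J'_l$ tends uniformly to $+\infty$ as $R\to\infty$. Indeed, $J'_{-1}\ge w_1x'_0$, and every other such $J'_l$ contains a term $w_jR^2$ against negative terms of order $R$.
- We have $J'_0(\lambda)=L+1-(1-\lambda)\sigma$, where $\sigma=x'_0-x'_1\to\infty$. For large $R$, it lies below every $J_l$ on $[0,\lambda_0]$, and above $J_0$ at $\lambda=1$.

Fix $R$ large. Then $\min\{J_0,J'_0\}$ is strictly below all other objectives on $[0,1]$, and $J_0$ and $J'_0$ cross at a point $\lambda^*\in(0,1)$. Therefore
$$\text{the unique minimizer is }X'_k\text{ if }\lambda<\lambda^*,\text{ and }X_k\text{ if }\lambda>\lambda^*.\tag{10}$$
By compactness, (10) survives a small change of $x_{N-1}$. Such a change leaves $J_0$, $J'_0$ and $\lambda^*$ untouched.

**Step 2: An exact cycle.** Assume $m\ge2\sigma/\rho$, and set
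$$r=\lceil3\rho m/\sigma\rceil,\qquad\alpha=r/m,\qquad d=(r-\tfrac32)\sigma/m-(2\lambda^*-1)\rho,\qquad\gamma=\alpha x'_0-d.$$
Then $\rho\le d\le4\rho$, and both $\alpha$ and $\gamma$ are $O(\rho)$. Let $\psi_j=\alpha x'_j+(1-\alpha)x_j$. The entries of $x$ sum to zero over a period, so we can change $x_{N-1}$ by $O(\rho)$ to arrange $\sum_{j=0}^{N-1}\psi_j=N\gamma$. The recursion
$$Y_1=0,\qquad Y_{j+1}=Y_j+\psi_j-\gamma$$
then defines an $N$-periodic sequence with $Y_0=-d$. For $2\le j\le N-1$, we have $Y_j=x_1+\dots+x_{j-1}+O(\rho)$. By (9), these values are negative and stay bounded away from zero as $\rho\to0$.

Call epoch $k$ *aligned* if it starts with $y(k-j)=Y_j$ for all $j$, up to a common additive constant. Such a constant does not affect projection onto the simplex.

Suppose that in an aligned epoch the generator plays $X'_k$ for $r$ rounds and $X_k$ afterwards. The epoch ends with $y(k-j)=Y_j+\psi_j=Y_{j+1}+\gamma$, so the next epoch is aligned too.

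We now locate the discriminator during this epoch. The projection gives zero mass to every coordinate that is at least $\rho$ below the largest one. For $2\le j\le N-1$, the inequality $y(k-j)\le y(k)-\rho$ holds throughout:

- It holds during the first $r$ updates, because they move $y$ by only $O(\rho)$.
- It holds at the end of the epoch, where $y(k-j)-y(k)=Y_{j+1}\le-\rho$.
- It holds in between, because $y$ moves along a segment.

The discriminator thus stays on the edge from $\rho e_{k-1}$ to $\rho e_k$. Its position $\lambda$ is $\frac12+\frac\Delta{2\rho}$ clipped to $[0,1]$, where $\Delta=y(k)-y(k-1)$.

The difference $\Delta$ increases in every round, by $\sigma/m$ or by $-x_1/m$. In round $i\le r+1$ of the epoch,
$$\Delta=(2\lambda^*-1)\rho+(i-r+\tfrac12)\sigma/m.$$
Hence $\lambda<\lambda^*$ in rounds $i<r$, and $\lambda>\lambda^*$ in rounds $i\ge r$. In the last round $\Delta=-Y_2+O(1/m)>\rho$, so the new checkpoint is $\rho e_k$.

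The generator responds to the previous round's discriminator, which is $\rho e_{k-1}$ in the first round. By (10), it plays $X'_k$ in exactly the first $r$ rounds, as we supposed. So once an epoch is aligned and has the checkpoints of Step 1, the algorithm follows this cycle forever.

Over each epoch of the cycle, the generator's mean loss against the barycenter of the simplex is $\rho\gamma$. For small $\rho$,
$$\rho\gamma\ge-\rho\kappa/2,\qquad\text{whereas }\star\text{ guarantees }-\rho\kappa.\tag{11}$$

**Step 3: Entering the cycle from an empty queue.** Translate the simplex, together with the losses, so that its barycenter is the origin. The translation is along the all-ones vector, so Step 2 is unaffected. We add one action that steers the discriminator into the cycle, and one clock coordinate that later makes this action unattractive.

Let $n_0=2K$ and $T_0=n_0m$. We prescribe gradients $\tilde g_1,\dots,\tilde g_{T_0}$. In the first epoch they all equal the vector with coordinates $Y_{2-i}$, which makes epoch 2 aligned. From epoch 2 on, they are the gradients of the cycle. Let $\tilde v_t$ be the resulting discriminator iterates. For a constant $C_0$ independent of $m$,
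$$\|\tilde g_t\|\le C_0,\qquad\sum_t\|\tilde g_{t+1}-\tilde g_t\|\le C_0,\qquad\|\tilde v_{t+1}-\tilde v_t\|\le C_0/m.$$

Take $\Lambda>C_0+n_0$. Add a coordinate $\xi\in[0,2n_0\Lambda]$ on which the existing losses do not depend. Define clock speeds and positions by
$$\zeta_{T_0}=\Lambda,\qquad\zeta_t=\zeta_{t+1}+\|\tilde g_{t+1}-\tilde g_t\|+\tfrac1m,\qquad\xi_1=0,\qquad\xi_{t+1}=\xi_t+\zeta_t/m.$$
Then $\Lambda\le\zeta_t\le\Lambda+C_0+n_0$, so the clock stays in its interval. Write $\Gamma_t=(\tilde g_t,\zeta_t)$ and $P_t=(\tilde v_t,\xi_t)$. For all $s,t<T_0$,
$$\langle\Gamma_{s+1}-\Gamma_s,\,P_{t+1}-P_t\rangle\le\frac{C_0-\Lambda}m\|\tilde g_{s+1}-\tilde g_s\|-\frac\Lambda{m^2}<0.\tag{12}$$

We interpolate these gradients by a minimum of affine functions, as in Rockafellar (1966). Let $A_t$ be affine with gradient $\Gamma_t$. Set $A_1(0)=-\Lambda^2\tau$, with $\tau$ chosen below, and make $A_{t+1}$ agree with $A_t$ at the midpoint of $P_t$ and $P_{t+1}$. By (12), $A_{s+1}-A_s$ is positive at $P_t$ for $t\le s$ and negative there for $t>s$. So $A_t$ is the unique smallest of these functions at $P_t$.

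Give the new action $\diamond$ the concave loss $M(\diamond,\cdot)=\min_tA_t$. Its gradient at $P_t$ is $\Gamma_t$. The $\Gamma_t$ have total variation $O(1)$ and the domain has diameter $O(\Lambda)$, so
$$M(\diamond,(v,\xi))=\Lambda\xi-\Lambda^2\tau+O(\Lambda)$$
on the whole domain.

In the intended run, $\diamond$ is played for $T_0$ rounds and the cycle takes over, which stops the clock. Along this run, for $m\ge\Lambda$,
$$f_t(\diamond)=\Lambda^2\big(\min\{t/m,n_0\}-\tau\big)+O(\Lambda).$$
Define $\tau$ by $\sum_jw_j(n_0-j-\tau)=-(W-1)/2$. Then $\tau>K+1$. Up to an error $O(\Lambda)$, the generator's objective at $\diamond$ is:

- at most $-\Lambda^2$ in epochs $k<K$;
- at most $-\Lambda^2(W-1)/2$ in epochs $K\le k\le n_0$;
- at least $\Lambda^2(W-1)/2$ in epochs $k>n_0$.

All other objectives are $O(1)$, and $W>1$. For large $\Lambda$, induction on $t$ shows that the algorithm follows the intended run. It plays $\diamond$ in exactly the first $n_0$ epochs. Epoch $n_0+1$ is then aligned and has the required checkpoints.

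The first $n_0$ epochs contribute $O(1/n)$ to the mean loss against the origin. By (11), for all large $n$,
$$\max_v\mathbb E_{\mathcal D_1}M\ \ge\ -\rho\kappa/2-O(1/n)\ \ge\ \min_u\max_vM+\rho\kappa/4.$$

**Step 4: Scaling.** The radius of the domain, the losses and their Lipschitz constants are bounded by some $C_1\ge1$ independent of $m$. For a general step size $\eta$, put
$$\nu=\frac{\min\{1,\eta m\}}{C_1},\qquad\mu=\frac{\nu^2}{\eta m}=\frac1{C_1^2}\min\Big\{\eta m,\frac1{\eta m}\Big\}.$$
The game $\mu M(u,v/\nu)$ on $\nu\mathcal K_2$ is normalized. With step size $\eta$, the generator makes the same choices as above, and the discriminator's iterates are multiplied by $\nu$. All losses are multiplied by $\mu$. The game has $2N+2$ actions and lives in $\mathbb R^{N+1}$, which proves part 3. ∎

## 5 Conclusion

We have determined which weighted queues can replace the generator's complete history in Chekhov GAN. Equal weights lose the convergence guarantee, while convex weights keep it at no additional cost.

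Several questions remain. For weights on the boundary of the admissible set we prove convergence, but do not determine its rate. Our counterexamples use constant spacing, and apart from Proposition 1 they are general semi-concave games that need not have the form (1). We also do not know the corresponding criterion when both players keep a queue.

## A Remaining Proofs

### A.1 Proof of Proposition 1

For this GAN, objective (1) equals
$$M=\frac{u\omega}4-\log\big(2\cosh(\omega/2)\big).$$
The assumptions give $\eta n\le10^{-3}$. Let $o_k$ be the value of $\omega$ at checkpoint $k$, with $o_k=0$ for $k\le0$, and put $\tau_k=-\sum_{j=1}^{K-1}o_{k-j}$. In epoch $k$, the generator plays $+1$ if $\omega_{t-1}<\tau_k$ and $-1$ if $\omega_{t-1}>\tau_k$.

The gradient differs from $u/4$ by at most $0.025$. So, as long as the projection is inactive, every $t\in I_k$ satisfies
$$|\omega_{t+1}-\tau_k|\le\max\{|\omega_t-\tau_k|-0.225\eta,\ 0.55\eta\}.\tag{13}$$
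The first epoch starts at $\omega=-0.1$ and moves upward throughout. Since $\eta m=1/3$, it ends with $o_1\in[-0.026,-0.008]$.

We claim that $|o_k-\tau_k|\le\eta$ and $|o_k|\le0.026+2\eta k$ for all $k\ge2$. We have $\tau_2=-o_1$, and
$$\tau_k=o_{k-K}-(o_{k-1}-\tau_{k-1})\qquad(k\ge3).$$
By induction, $|\tau_k|\le0.026+2\eta(k-1)+\eta$, and epoch $k$ starts within $0.06$ of $\tau_k$. The projection therefore stays inactive. Since $0.225\eta(m-1)>0.07$, inequality (13) proves the claim.

It follows that $|o_k-o_{k-K}|\le2\eta$ for $k\ge3$. Hence $|o_k|\ge0.006$ whenever $k\equiv1\pmod K$. Testing the gap with $\omega=0$ and $u=0$ gives
$$\operatorname{Gap}\ge\frac1n\sum_k\log\cosh(o_k/2)\ge\frac{\log\cosh(0.003)}K.\qquad∎$$

### A.2 Proof of Proposition 2

For part 1, take $a=(1,0,0,\dots)$, so that $b=w$. Strict convexity at $j=1,\dots,K-1$ is an open condition, and convexity at $j\ge K$ is automatic.

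For part 2, convexity gives $b_j\le(1-j/K)+(j/K)b_K$ for $0\le j<K$. Summing,
$$\sum_{j<K}b_j\le\frac{K+1}2+\frac{K-1}2\,b_K.$$
Substituting $b=w*a$ turns this into
$$W+\sum_{i=1}^Ka_i\chi_i\le\frac{K+1}2,\qquad\text{where }\chi_i=\sum_{j<K-i}w_j-\frac{K-1}2\,w_{K-i}.$$
Since $w$ is nonincreasing, so is $\chi$. Moreover,
$$\sum_{i=1}^K\chi_i=\sum_jw_j\Big(\frac{K-1}2-j\Big)\ge0,$$
with equality only for equal weights. Chebyshev's sum inequality gives
$$\sum_{i=1}^Ka_i\chi_i\ge\frac1K\sum_{i=1}^Ka_i\sum_{i=1}^K\chi_i\ge0.$$
Thus $W\le(K+1)/2$, which excludes equal weights. Equality forces $a_1=0$. Then $b=w$ and $b_K=0$, so $w_j\le1-j/K$ for all $j<K$, and each of these bounds must be tight.

For part 3, admissibility gives $w_1\le b_1\le b_0=1$. So part 2 applies and yields $w_1\le1/2$. The converse follows from part 1. ∎

### A.3 Proof of Corollary 1

For strictly admissible weights, take $\eta=1/\sqrt{T\log(2m)}$ in part 2 of Theorem 1.

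For arbitrary weights, $\bar\epsilon\le\eta m$. So (7) and (8) give $\operatorname{Err}=O(\sqrt{m/T})$ at $\eta=1/\sqrt{mT}$.

For the lower bound, we use two games on $[0,1]$ in which the generator has a single action.

- Let $M=\mu v$ with $\mu=\min\{1,1/(2\eta T)\}$. All iterates are at most $1/2$, so the gap is at least $\mu/2$.
- Let $M=-|v-\min\{\eta,1\}/2|$. The iterates alternate between $0$ and $\min\{\eta,1\}$, so the gap is $\min\{\eta,1\}/2$.

These games give $\operatorname{Err}=\Omega(1/\sqrt T)$ for every $\eta$, which settles the case $m<C$. Otherwise $T\ge m^2\ge Cm$, and part 3 of Theorem 1 applies. If $\eta m\le1$, then
$$\operatorname{Err}=\Omega\Big(\max\Big\{\min\Big\{1,\frac1{\eta T}\Big\},\ \eta m\Big\}\Big)=\Omega\big(\sqrt{m/T}\big).$$
If $\eta m>1$, then
$$\operatorname{Err}=\Omega\Big(\max\Big\{\min\{1,\eta\},\ \frac1{\eta m}\Big\}\Big)=\Omega\big(1/\sqrt m\big),$$
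and $1/\sqrt m\ge\sqrt{m/T}$ because $m\le\sqrt T$. ∎
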